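\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Learning Market-Clearing Tolls in Large Networks\\ with Few Toll Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tolls can steer selfish users toward an efficient use of a capacity-constrained road network, and Jalota et al.\ showed that they can be learned from aggregate edge flows alone. However, a road authority can revise its tolls only rarely. The known guarantees for learning prices from aggregate demand need a number of revisions that is polynomial in the number of tolled edges or of users.

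We show that a planner who knows the road map can do exponentially better when routes cross few tolled edges. Suppose that each route crosses at most $L$ of them and that preferences satisfy a regularity condition. We find one anonymous toll vector under which the expected flow is at most $1+\eps$ times capacity on \emph{every} edge, and at least $1-\eps$ times capacity on every edge with a positive toll. The number of revisions is linear in $L$, polynomial in $1/\eps$, and polylogarithmic in the size of the network, the number of users, and the regularity parameter. The only feedback is the aggregate edge flow. We also prove that any algorithm that ignores the travel times, as dual gradient and cutting-plane methods do, needs linearly many revisions in the number of edges, even when $L=1$.
\end{abstract}

\section{Introduction}

Prices are a basic way to coordinate selfish users of shared resources. In a road network, suitable edge tolls make the system-optimal traffic pattern an equilibrium, even if users value their time differently~\cite{fjm,kk}. Computing these tolls requires the origin-destination (O-D) pairs and values of time of the users, which the planner rarely has.

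Jalota, Gopalakrishnan, Azizan, Johari, and Pavone~\cite{jalota} proposed to learn the tolls from traffic counts instead. Their algorithm moves each toll in proportion to the excess flow on its edge, and it has regret and cumulative capacity violation $O(\sqrt T)$ over $T$ periods. The constants in these bounds are polynomial in the numbers of edges and users, so on a city network the bounds are informative only after very many toll changes. They also allow an overload in one period to cancel against an empty road in another. They therefore do not provide a toll that can be left in place.

In this work, we ask how many times the tolls must be revised before they clear every edge at once. The main obstacle is herding. A tiny toll change can move a large group of users onto one small edge, and raising the toll there only moves the group to the next edge. An algorithm that reacts to the counts alone may have to follow the group through the whole network.

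\subsection{Our Contributions}

We show that the number of revisions is governed by the number $L$ of tolled edges on a \emph{route}. Let $R$ bound the number of tolled edges, the number of users, and the regularity parameter in Assumption~\ref{as:reg}, and let $\ell=\ln(R/\eps)$.

First, $O(L\ell^5/\eps^3)$ revisions give tolls that respect every capacity in expectation and have regret $O(\eps)$ per user and period (Theorem~\ref{thm:eff}). Second, $L(\ell/\eps)^{O(1)}$ revisions give tolls that clear every edge to within a factor $1\pm\eps$ (Theorem~\ref{thm:clear}). This is our main result. Such tolls obtain a $1-O(\eps)$ fraction of the optimal savings. If capacities are at least a large constant times $\ell/\eps^2$, they also leave no edge overloaded in a given period, with high probability. Third, an algorithm that does not use the travel times needs $\Omega(m)$ revisions on $m$ parallel edges (Theorem~\ref{thm:lb}).

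The new ingredient is a simulated \emph{decoy population}. We add a small surcharge that spreads the decoys over the network, and we double the weight of every type whose route meets a heavily overloaded edge. A real herd thus soon shapes the decoy population, and the surcharge that spreads the decoys spreads the herd too. The true demand is never estimated.

\paragraph{Organization:} Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} gives the algorithm, its guarantees, and the lower bound. Section~\ref{sec:conc} lists limitations and open questions. The upper bounds are proved in the appendices.

\section{Literature Review}\label{sec:lit}

Learning tolls by trial and error has a long history~\cite{yang}. Polynomial query bounds are known for inducing target flows~\cite{blss,ruw} and for welfare maximization with stochastic buyers~\cite{rsuw}. In online resource allocation, the $\sqrt T$ rate can be improved under growth conditions on the dual~\cite{gao}. Our concern is the dependence on the size of the market at a fixed accuracy.

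Two results on pricing $m$ goods are closest to ours. Paes Leme and Wong~\cite{plw} compute exact Walrasian prices with $\widetilde O(m^2)$ aggregate demand queries, or $\widetilde O(m)$ for gross substitutes. Teng and Wang~\cite{tw} learn near-optimal static prices from $\widetilde O(m/\eps^2)$ samples of the buyers' full valuations; see also~\cite{hsu}. From demand queries they learn a distribution over price vectors, in as many rounds as there are buyers, and they ask whether static prices can be learned from queries under a quantitative genericity condition. We use such a condition together with a known family of possible preferences, which those works do not assume. In traffic routing, the road map supplies this family.

Distributed algorithms for multicommodity flow also converge in a number of rounds governed by path length~\cite{akr}. There, the commodities follow a protocol and split their flow as instructed, whereas our users only respond to tolls. Jambulapati et al.~\cite{jamb} exploit a known dictionary with unknown weights to solve linear systems, which is a quadratic analogue of our setting.

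Several of our tools are borrowed. Weight doubling comes from Clarkson~\cite{clarkson}. Reweighted synthetic populations appear in private data release~\cite{hr} and in O-D estimation~\cite{vzw}. Our outer loop computes an approximate version of the point in Ekeland's variational principle~\cite{ekeland} by recursing on residual problems, in the spirit of~\cite{sherman}. The shrink-and-add iteration in Appendix~\ref{app:clear} is modeled on fractional packing algorithms~\cite{pst}.

\section{Model and Problem Formulation}\label{sec:model}

We describe the users (Section~\ref{sec:users}), the tolls we seek (Section~\ref{sec:tolls}), and the cost of learning them (Section~\ref{sec:perf}).

\subsection{Preliminaries and User Optimization}\label{sec:users}

We use the model of~\cite{jalota} with independent users. There are $N$ users on a directed graph with vertex set $V$. Each edge has a known travel time $l_e$ and a capacity $c_e\ge1$. An edge with $c_e\geq N$ cannot be overloaded and needs no toll. The other edges are the \emph{bottlenecks}. They form a set $E$ of size $m$, which indexes all toll, flow, and capacity vectors.

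A \emph{type} $\theta$ specifies an O-D pair, a value of time $v$, and the cost $\lambda\le1$ of an outside option. A path saves $\lambda$ minus $v$ times its travel time, relative to the outside option. We identify a path with its set $P$ of bottlenecks, and write $w_\theta(P)$ for the largest saving available with that set. The outside option counts as $P=\emptyset$, so $w_\theta(\emptyset)\ge0$. The \emph{menu} of $\theta$ consists of the sets with nonnegative savings, and $L\geq1$ bounds their size. Under tolls $\tau\ge0$, the user chooses
\[
P_\theta(\tau)\in\arg\max_P\,\{w_\theta(P)-\tau(P)\},\qquad\text{where }\tau(P)=\sum_{e\in P}\tau_e .
\]
The maximum is the user's surplus $s_\theta(\tau)$.

In each period, each user $u$ independently draws a type from an unknown distribution $\mathcal D_u$. With $\mu=\sum_u\mathcal D_u$, the expected flow on $e$ is $x_e(\tau)=\mu\{\theta:e\in P_\theta(\tau)\}$. If users are exactly indifferent between routes, tolls alone may be unable to split them. We therefore bound the probability of near-ties.

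\begin{assumption}[Regularity]\label{as:reg}
The planner knows a probability measure $\nu$ on types and a number $R\ge\max\{N,m,2\}$ such that:
\begin{enumerate}
\item[(i)] $\mu\le R\nu$;
\item[(ii)] for all $\tau\ge0$ and $r>0$, the types whose two best options under $\tau$ differ in surplus by at most $r$ have $\nu$-measure at most $Rr$.
\end{enumerate}
\end{assumption}

Only $\log R$ enters our bounds, so $\nu$ can be very crude. In the following two examples it is uniform, and the O-D demand is arbitrary.

\paragraph{Continuous values of time:} Suppose that, given the O-D pair, each user's $(v,\lambda)$ has density at most $K$ on $[0,1]^2$. Suppose also that the travel times of distinct options differ by at least $\gamma$, counting the outside option as time zero. Two fixed options are within $r$ of each other with $\nu$-probability at most $2r/\gamma$, and there are at most $(m+2)^L$ options. Hence we may take $\log R=O(L\log(m+2)+\log(N|V|K/\gamma))$.

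\paragraph{Slight perception errors:} Suppose that $(v,\lambda)$ has any distribution on a known grid of $K$ points, and that the travel times are arbitrary. Let the type also include an extra cost for each bottleneck, drawn independently and uniformly from $[0,\zeta]$. As in the isolation lemma~\cite{mvv}, a near-tie requires an edge $e$ such that the best options with and without $e$ are within $r$. For each $e$ this has probability at most $2r/\zeta$. Hence we may take $\log R=O(\log(N|V|Km/\zeta))$.

\subsection{System Optimization and Efficient Tolls}\label{sec:tolls}

The benchmark of~\cite{jalota} sees the types in each period and chooses the cheapest assignment that respects the capacities. Equivalently, it maximizes the total savings. Let $\mathrm{OPT}$ be its expected savings in one period. The expected savings under tolls $\tau$ are $S(\tau)+\tau\cdot x(\tau)$, where $S(\tau)=\int s_\theta(\tau)\,d\mu$. The shortfall from $\mathrm{OPT}$ is the regret per period.

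\begin{definition}[Approximately Market-Clearing Tolls]
Let $0<\eps\le1/4$, and let $\tau\geq0$ satisfy $x_e(\tau)\le(1+\eps)c_e$ for all $e\in E$. We call $\tau$ \emph{$\eps$-efficient} if $\tau\cdot(c-x(\tau))\le\eps N$. We call it \emph{$\eps$-market-clearing} if $x_e(\tau)\ge(1-\eps)c_e$ whenever $\tau_e>0$.
\end{definition}

The following is a standard approximate form of the first welfare theorem.

\begin{theorem}[Efficiency of Approximate Clearing]\label{thm:welfare}
Let $\tilde c=(1-2\eps)c$. Tolls that are $\eps$-efficient for $\tilde c$ have regret at most $6\eps N$ per period. Tolls that are $\eps$-market-clearing for $\tilde c$ have expected savings at least $(1-3\eps)\mathrm{OPT}$. In both cases, the probability that some edge exceeds its capacity $c_e$ in a given period is at most $m\exp(-\eps^2\min_e c_e/2)$.
\end{theorem}

\begin{proof}
Summing $w_\theta(P)\le s_\theta(\tau)+\tau(P)$ over the benchmark's assignment gives $\mathrm{OPT}\le S(\tau)+\tau\cdot c$. So the regret is at most $\tau\cdot(c-x(\tau))$. In the first case, no user pays more than $1$, so $\tau\cdot\tilde c\le(1+\eps)N$ and $\tau\cdot(c-\tilde c)\le5\eps N$. In the second case, $\tau\cdot x(\tau)\ge(1-3\eps)\tau\cdot c$. Finally, the flow on $e$ is a sum of independent indicators with mean at most $(1-\eps)c_e$, and Bernstein's inequality gives the last claim.
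\end{proof}

\subsection{Performance Measure}\label{sec:perf}

A \emph{revision of accuracy $\xi\le1$} posts tolls $\tau$ and returns a vector $\hat x$ with
\[
x(\tau)\le\hat x\le x(\tau)+\xi\,(x(\tau)+c).
\]
We measure an algorithm by its number $Q$ of revisions.

To implement a revision, hold $\tau$ for $\lceil48\ln(2mQ/\rho)/(\xi^2\min_ec_e)\rceil$ periods and let $X$ be the average observed flow. By Bernstein's inequality, with probability at least $1-\rho$ we have $|X_e-x_e|\le\frac\xi4(x_e+c_e)$ for all edges and all $Q$ revisions. Then $\hat x=(X+\frac\xi4c)/(1-\frac\xi4)$ has the required accuracy.

\section{Online Learning of Market-Clearing Tolls}\label{sec:alg}

We introduce the dual problem (Section~\ref{sec:dual}), then the algorithm (Section~\ref{sec:decoy}), and then the upper and lower bounds (Section~\ref{sec:bounds}).

\subsection{The Dual Problem}\label{sec:dual}

Write $\norm\tau=\sum_ec_e|\tau_e|$. The dual objective is
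\[
f(\tau)=S(\tau)+c\cdot\tau,\qquad\tau\ge0 .
\]
It is convex. Since ties have measure zero, it is differentiable, with $\nabla f(\tau)=c-x(\tau)$. We assume that we know a number $M$ such that some minimizer $\tau^\circ$ satisfies
\begin{equation}\label{eq:M}
\norm{\tau^\circ}\le M,\qquad f(0)-f(\tau^\circ)\le M .
\end{equation}
In our model $M=N$ works, because $f(\tau)\ge\norm\tau$ and $f(0)\le N$.

The algorithm runs in stages. A stage has a base toll $b$, a radius $B$, and a slack $\sigma$. It may scale down the base and add surcharges. For a nonnegative vector $q$ indexed by $\{0\}\cup E$, let $|q|=\sum_iq_i$ and
\[
\tau(q)=\Big(1-\frac{Bq_0}{M}\Big)b+B\Big(\frac{q_e}{c_e}\Big)_{e\in E},\qquad F(q)=f(\tau(q))+\sigma B|q| .
\]
The stage approximately minimizes $F$ over $\mathcal Q=\{q\ge0:|q|\le1\}$. We have $\partial_iF=B(1+\sigma-z_i)$, where
\begin{equation}\label{eq:z}
z_e(\tau)=\frac{x_e(\tau)}{c_e},\qquad z_0(\tau)=1+\frac{b\cdot(c-x(\tau))}{M}.
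\end{equation}
We write $\hat z$ for the same expressions with $\hat x$ in place of $x$.

\subsection{Online Learning Algorithm}\label{sec:decoy}

Algorithm~\ref{alg} uses the parameters
\begin{equation}\label{eq:par}
J=\Big\lceil20\log_2\frac R\eps\Big\rceil,\quad\kappa=\frac{\eps}{2J},\quad\beta=\frac{\kappa}{150},\quad W=\frac{100L}{\beta},\quad\eta=\frac\beta W,\quad n=\Big\lceil\frac{JW}{\beta^2}\Big\rceil .
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
$b\leftarrow0$\;
\For{$j=0,\dots,J-1$}{
 $B\leftarrow2^{-j}M$,\quad $\sigma\leftarrow(j+1)\kappa$,\quad $\nu_1\leftarrow\nu$,\quad $G_i\leftarrow0$ for $i\in\{0\}\cup E$\;
 \For{$t=1,\dots,n$}{
  \textbf{Phase I: Spread the decoys}\;
  $q_i^t\leftarrow e^{\eta G_i}/(1+\sum_ke^{\eta G_k})$ for all $i$\;
  Find $u^t\ge0$ with $u^t_0=0$ and $Lu_e^t=\nu_t\{\theta:e\in P_\theta(\tau(q^t+\beta u^t))\}$ for all $e\in E$\;
  Post $\tau^t=\tau(q^t+\beta u^t)$ and obtain $\hat z^t$ from a revision of accuracy $\beta$\;
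  \textbf{Phase II: Update the weights}\;
  $g_i^t\leftarrow\min\{\hat z_i^t,W\}-1-\sigma$ and $G_i\leftarrow G_i+g^t_i$ for all $i$\;
  $H_t\leftarrow\{e:\hat z^t_e>W\}$,\quad $A_t\leftarrow\{\theta:P_\theta(\tau^t)\cap H_t\ne\emptyset\}$\;
  $\nu_{t+1}\leftarrow(1+\mathbf 1_{A_t})\,\nu_t/(1+\nu_t(A_t))$\;
 }
 $b\leftarrow\frac1n\sum_t\tau^t$\;
}
\Return $b$\;
\caption{Toll Learning with a Decoy Population}\label{alg}
\end{algorithm}

The measure $\nu_t$ is the decoy population. We call the edges in $H_t$ \emph{heavy} and the types in $A_t$ \emph{flagged}. The set $A_t$ is computed from the map and the counts, so no individual trip is observed.

The vector $u^t$ exists. It is the minimizer over $u\geq0$ of the strongly convex function
\[
\int s_\theta(\tau(q^t+\beta u))\,d\nu_t+\frac{\beta BL}{2}\sum_{e\in E}\frac{u_e^2}{c_e}.
\]
Indeed, the partial derivative in $u_e$ is $\frac{\beta B}{c_e}(Lu_e-\nu_t\{e\in P_\theta\})$. This is nonpositive when $u_e=0$, so it vanishes at the minimizer. Since options have at most $L$ edges, $|u^t|\le1$.

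\subsection{Upper and Lower Bounds on the Number of Revisions}\label{sec:bounds}

Recall that $\ell=\ln(R/\eps)$. All implied constants are absolute.

\begin{theorem}[Efficient Tolls]\label{thm:eff}
Under Assumption~\ref{as:reg}, Algorithm~\ref{alg} with $M=N$ returns $\eps$-efficient tolls after $O(L\ell^5/\eps^3)$ revisions of accuracy $\Theta(\eps/\ell)$.
\end{theorem}

\begin{proof}[Proof sketch]
Truncating the loads at $W$ makes exponential weights converge quickly, but it hides the flagged users. The decoy surcharge keeps the flagged types rare under $\nu_t$ on average. Weight doubling then shows that almost every type is flagged rarely, so truncation costs little. Each stage therefore halves a bound on the remaining dual gap, at the price of $\kappa$ more slack. After $J$ stages the gap is so small that no single edge can be overloaded by more than a factor $1+\eps$. Appendix~\ref{app:eff} has the full proof.
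\end{proof}

Efficient tolls may still overprice some edges. Our main result rules this out.

\begin{theorem}[Market-Clearing Tolls]\label{thm:clear}
Under Assumption~\ref{as:reg}, a deterministic algorithm returns $\eps$-market-clearing tolls after $L(\ell/\eps)^{O(1)}$ revisions of accuracy $(\eps/\ell)^{O(1)}$. In particular, such tolls can be learned with probability $1-\rho$ from $L(\ell/\eps)^{O(1)}\ln(2/\rho)$ periods of aggregate edge flows.
\end{theorem}

\begin{proof}[Proof sketch]
We now also offer discounts on individual edges. A discount can attract far more users than the edge can carry. We average over slightly rescaled surcharges so that this extra demand becomes visible gradually, and we remove it by repeated calls to Algorithm~\ref{alg}. The resulting flows are at most $2c$, so online linear optimization can choose the discounts. Appendix~\ref{app:clear} has the full proof.
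\end{proof}

We next show that the map is needed. Call an algorithm \emph{oblivious} if it is not given the travel times. The algorithm of~\cite{jalota} is oblivious, as is any method that treats $f$ as a black box with a gradient oracle.

\begin{theorem}[Lower Bound for Oblivious Algorithms]\label{thm:lb}
There is a family of networks of $m$ parallel edges, satisfying Assumption~\ref{as:reg} with $L=1$ and $R=4m^4$, with the following property. Any randomized oblivious algorithm that returns $\frac18$-efficient or $\frac18$-market-clearing tolls with probability at least $2/3$ on each member needs $\Omega(m)$ revisions.
\end{theorem}

\begin{proof}
Take unit capacities and $N=2m$ users with $v=\lambda=1$ and perception errors in $[0,\zeta]$, where $\zeta=1/(2m^3)$. Let $l_e=2\zeta k_e$, where the $k_e$ are independent geometric variables with success probability $1/m$. The family consists of the outcomes with all $l_e\le1/4$, which have total probability $1-o(1)$.

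On this family, a correct output has positive expected flow on at least $m/4$ edges. To see this, note that its total expected flow is less than $N$. So users sometimes stay out, which forces $\tau_e\ge1-l_e-\zeta\ge1/2$ for all $e$. Market-clearing tolls must then use every edge. For efficient tolls, an unused edge contributes at least $1/2$ to $\tau\cdot(c-x)\le m/4$. A used edge has $\tau_e\le1$ and contributes at least $-1/8$. Hence at most $3m/4$ edges are unused.

Say that tolls $\tau$ \emph{expose} $e$ if $l_e+\tau_e\le\min_{e'}(l_{e'}+\tau_{e'})+\zeta$. Only exposed edges carry flow. After each revision, reveal the exposed edges and their travel times, which determine the distribution of the counts. About any edge not yet exposed, the history gives only a lower bound on $k_e$. These $k_e$ therefore remain independent shifted geometric variables.

At the next revision, condition also on the cheapest of these edges, with ties broken by index, and on its cost $C$. Each of the others is still a shifted geometric variable. It is exposed only if its cost lies in $[C,C+\zeta]$. This interval contains at most one of its possible costs, which has probability at most $1/m$. So each revision exposes at most two new edges in expectation. Counting the output as one more revision gives $2(Q+1)\ge(\frac23-o(1))\frac m4$.
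\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

We showed that a planner who knows the map can learn tolls that approximately clear every edge from $L\cdot\mathrm{poly}(\ell/\eps)$ rounds of traffic counts. The proofs use no other property of graphs. They apply to any regular quasi-linear market with a known family of types and bundles of at most $L$ goods.

Several questions remain. First, we do not know whether the factor $L$ is necessary. Second, our bounds are asymptotic. The exponent in Theorem~\ref{thm:clear} is large, we have not analyzed the arithmetic cost of Phase~I, and we report no experiments. Third, our guarantees concern the learned tolls, and edges may be heavily overloaded during learning. Finally, it would be interesting to obtain similar bounds when travel times depend on the flow.

\appendix

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

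We prove a more general statement, which Appendix~\ref{app:clear} reuses. An \emph{$R$-market}, for $R\geq2$, has $m\le R$ edges with capacities in $[1/R,R]$. Each type has a known menu of sets of at most $L$ edges, including $\emptyset$, with known values $w_\theta(P)\le R$ and $w_\theta(\emptyset)\ge0$. The unknown measure $\mu$ and a known probability measure $\nu$ satisfy (i) and (ii) of Assumption~\ref{as:reg}. Our model is an $R$-market, with either $c$ or $\tilde c$ as capacities.

In an $R$-market, $0\le s_\theta\le R$ and $0\le S\le R^2$. A type can choose differently at $\tau$ and $\tau'$ only if its two best options at $\tau$ are within $\norm{\tau-\tau'}_1\le R\norm{\tau-\tau'}$. Hence
\begin{equation}\label{eq:lip}
|z_e(\tau)-z_e(\tau')|\le R^4\norm{\tau-\tau'}\qquad\text{for all }e\in E.
\end{equation}

\begin{proposition}\label{prop}
In an $R$-market, let $M\in[1/R,R]$ satisfy~\eqref{eq:M}, and let $\eps\le1/4$. Then Algorithm~\ref{alg} returns $b\ge0$ with $x(b)\le(1+\eps)c$ and $b\cdot(c-x(b))\le\eps M$.
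\end{proposition}

The algorithm makes $Jn=O(L\ell^5/\eps^3)$ revisions, so Theorem~\ref{thm:eff} follows. We analyze one stage, then chain the stages, and finally pass from dual values to flows.

\subsection{Analysis of One Stage}

\begin{lemma}[Stage Guarantee]\label{lem:stage}
Consider a stage with $\norm b\le4M$ in which $f(\tau(q))\ge f(b)-3B$ for all $q\geq0$ with $q_0\le1$ and $|q|\le2$. Let $p^t=q^t+\beta u^t$ and $\bar p=\frac1n\sum_tp^t$. Then $F(\bar p)\le F(q^*)+\kappa B/2$ for all $q^*\in\mathcal Q$.
\end{lemma}

\begin{proof}
Write $z^t=z(\tau^t)$. Scalars subtracted from vectors are subtracted from every coordinate.

\emph{Step 1: bounds on the loads.} Either $b=0$ or $B\le M/2$. So for $q_0\le1$ and $|q|\le2$, the toll $\tau=\tau(q)$ satisfies $\tau\ge b/2$ and $\norm\tau\le6M$. By the convexity of $S$ and~\eqref{eq:M},
\[
b\cdot x(\tau)\le2\tau\cdot x(\tau)\le2(S(0)-S(\tau))=2(f(0)-f(\tau)+\norm\tau)\le14M .
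\]
Thus $z_0(\tau)\in[-13,5]$, and the revisions satisfy
\begin{equation}\label{eq:err}
z_0^t-18\beta\le\hat z_0^t\le z_0^t,\qquad z_e^t\le\hat z_e^t\le z_e^t+\beta(1+z_e^t).
\end{equation}
Convexity also gives $B\,p^t\cdot(z^t-1)\le f(b)-f(\tau^t)\le3B$. Since $|p^t|\le2$ and $p_0^tz_0^t\ge-13$,
\begin{equation}\label{eq:avg}
\sum_{e\in E}p_e^tz_e^t\le18 .
\end{equation}

\emph{Step 2: a gradient inequality without the heavy edges.} Let $\tau^*=\tau(q^*)$ and $b^*=(1-Bq_0^*/M)b$, so that $\tau^*_e-b^*_e=Bq_e^*/c_e$. Define
\[
r_\theta=s_\theta(b^*)-s_\theta(\tau^*)\in[0,R].
\]
This quantity does not depend on $t$. Convexity gives $f(b^*)-f(b)\le Bq_0^*(1-z_0(b^*))\le14B$. Therefore
\begin{equation}\label{eq:stake}
\int r_\theta\,d\mu=f(b^*)-f(\tau^*)+\norm{\tau^*-b^*}\le14B+3B+B=18B .
\end{equation}

Let $P=P_\theta(\tau^t)$. For every toll $\tau'$ we have $s_\theta(\tau^t)-s_\theta(\tau')\le(\tau'-\tau^t)(P)$. We use this with $\tau'=\tau^*$ for unflagged types and with $\tau'=b^*$ for flagged types:
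\[
s_\theta(\tau^t)-s_\theta(\tau^*)\le(b^*-\tau^t)(P)+
\begin{cases}(\tau^*-b^*)(P)&\text{if }\theta\notin A_t,\\ r_\theta&\text{if }\theta\in A_t.\end{cases}
\]
Unflagged types use no edge of $H_t$. Integrating against $\mu$ therefore gives
\[
S(\tau^t)-S(\tau^*)\le(\tau^*-\tau^t)\cdot x(\tau^t)-B\sum_{e\in H_t}q_e^*z_e^t+\int_{A_t}r_\theta\,d\mu .
\]
The other terms of $F$ are affine, so
\[
F(p^t)-F(q^*)\le B\Big[(q^*-p^t)\cdot(z^t-1-\sigma)-\sum_{e\in H_t}q_e^*z_e^t\Big]+\int_{A_t}r_\theta\,d\mu .
\]
For every edge, $z_e^t\mathbf 1\{e\notin H_t\}\le\min\{\hat z_e^t,W\}$. Together with~\eqref{eq:err} and~\eqref{eq:avg}, this bounds the three parts of the bracket:
\begin{align*}
q^*\cdot(z^t-1-\sigma)-\sum_{e\in H_t}q_e^*z_e^t&\le q^*\cdot g^t+18\beta,\\
-q^t\cdot(z^t-1-\sigma)&\le-q^t\cdot g^t+19\beta,\\
-\beta u^t\cdot(z^t-1-\sigma)&\le-\beta u^t\cdot z^t+2\beta .
\end{align*}
Hence
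\begin{equation}\label{eq:round}
F(p^t)-F(q^*)\le B\big[(q^*-q^t)\cdot g^t+39\beta-\beta u^t\cdot z^t\big]+\int_{A_t}r_\theta\,d\mu .
\end{equation}

\emph{Step 3: the decoy surcharge pays for the flagged types.} By~\eqref{eq:err}, a heavy edge has $z_e^t\ge W/2$. The equation defining $u^t$ gives
\[
\nu_t(A_t)\le L\sum_{e\in H_t}u_e^t\le\frac{2L}{W}\,u^t\cdot z^t=\frac{\beta}{50}\,u^t\cdot z^t .
\]
Let $k_\theta$ be the number of rounds in which $\theta$ is flagged, and let $a=2\sum_t\nu_t(A_t)$. The update of $\nu_t$ gives
\[
\int2^{k_\theta}\,d\nu=\prod_t(1+\nu_t(A_t))\le2^a .
\]
Now $k_\theta\le(a+2J)+2^{k_\theta-a-2J}$. Using~\eqref{eq:stake}, $r_\theta\le R$, and $\mu\le R\nu$, we get
\begin{equation}\label{eq:flag}
\sum_t\int_{A_t}r_\theta\,d\mu=\int k_\theta r_\theta\,d\mu\le18B(a+2J)+R^22^{-2J}\le B\Big[\beta\sum_tu^t\cdot z^t+37J\Big].
\end{equation}
The last step uses $B\ge2^{-J}/R$ and $2^J\ge R^3$.

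\emph{Step 4: exponential weights.} We have $|g_0^t|\le16$, $|g_e^t|\le W$, and $(g_e^t)^2\le W\hat z_e^t+4$. With~\eqref{eq:err} and~\eqref{eq:avg}, this gives $\sum_iq_i^t(g_i^t)^2\le31W$. The potential $\ln(1+\sum_ie^{\eta G_i})$ starts at $\ln(m+2)\le J$ and ends at no less than $\eta\sum_tq^*\cdot g^t$. Since $\eta|g_i^t|\le1$, it grows in round $t$ by at most $\eta\,q^t\cdot g^t+31\eta^2W$. Therefore
\begin{equation}\label{eq:ew}
\sum_t(q^*-q^t)\cdot g^t\le J/\eta+31\beta n\le32\beta n .
\end{equation}

Finally, sum~\eqref{eq:round} over $t$ and insert~\eqref{eq:flag} and~\eqref{eq:ew}. The terms $\beta u^t\cdot z^t$ cancel, and $37J\le\beta n$. By convexity, $F(\bar p)-F(q^*)\le72\beta B\le\kappa B/2$.
\end{proof}

\subsection{Chaining the Stages}

Let $D\geq0$ be a function on pairs of tolls that satisfies $D(b,b)=0$ and the triangle inequality. It need not be symmetric. Call $b$ \emph{$(\sigma,\alpha)$-stationary} if
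\[
f(\tau)\ge f(b)-\sigma D(b,\tau)-\alpha\qquad\text{for all }\tau\ge0 .
\]

\begin{lemma}[Halving the Gap]\label{lem:halve}
Suppose that $b$ is $(\sigma-\kappa,\kappa B)$-stationary, or that $D(b,\tau^\circ)\le B$ for a minimizer $\tau^\circ$ of $f$. Suppose also that
\begin{equation}\label{eq:local}
f(b')+\sigma D(b,b')\le f(\tau)+\sigma D(b,\tau)+\kappa B/2
\end{equation}
for all $\tau\ge0$ with $D(b,\tau)\le B$. Then $b'$ is $(\sigma,\kappa B/2)$-stationary.
\end{lemma}

\begin{proof}
If $D(b,\tau)>B$, the right side of~\eqref{eq:local} is at least its value at $b$ in the first case, and at least its value at $\tau^\circ$ in the second. So~\eqref{eq:local} holds for all $\tau\geq0$. Now use $D(b,\tau)\le D(b,b')+D(b',\tau)$.
\end{proof}

For Algorithm~\ref{alg}, take
\[
D(b,\tau)=\min\{aM+\norm\delta:\ \tau=(1-a)b+\delta,\ 0\le a\le1,\ \delta\ge0\}.
\]
Composing two such representations proves the triangle inequality. We have $D(b,\tau(q))\le B|q|$ when $q_0\le1$. Conversely, every $\tau$ with $D(b,\tau)\le B$ equals $\tau(q)$ for some $q\in\mathcal Q$ with $B|q|=D(b,\tau)$. So the conclusion of Lemma~\ref{lem:stage} implies~\eqref{eq:local} for the next base $b'=\tau(\bar p)$.

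Let $b_j$ be the base after $j$ stages. Stage $j$ increases the norm of the base by at most $2\cdot2^{-j}M$, so $\norm{b_j}\le4M$. We claim that $b_j$ is $(j\kappa,\kappa2^{-j}M)$-stationary for $j\ge1$. In stage $0$, the hypotheses of Lemmas~\ref{lem:stage} and~\ref{lem:halve} follow from~\eqref{eq:M}. In a later stage they follow from the stationarity of $b_j$, since $2j\kappa+\kappa\le3$. The claim follows by induction. In particular, the output $b=b_J$ is $(\eps/2,2^{-J}M)$-stationary.

\subsection{From Stationarity to Flows}

Let $h=(\eps/R)^{10}$, so that $2^{-J}\le h^2$. Let $\mathbf 1_e$ be the unit vector of edge $e$.

\begin{lemma}[Edge Test]\label{lem:test}
Fix an edge $e$ and a sign, and suppose that $\tau=b\pm(h/c_e)\mathbf 1_e$ is nonnegative. If $f(\tau)\ge f(b)-\eps h/2-R^22^{-J}$, then $\pm(z_e(b)-1)\le3\eps/4$.
\end{lemma}

\begin{proof}
Convexity gives $f(b)-f(\tau)\ge\pm h(z_e(\tau)-1)$. By~\eqref{eq:lip}, we get $\pm(z_e(b)-1)\le\eps/2+R^2h+R^4h\le3\eps/4$.
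\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:test} with the plus sign gives $x(b)\le(1+\eps)c$. Next take $\tau=(1-h)b$, for which $D(b,\tau)\le hM$. Convexity and stationarity give
\[
h\,b\cdot(c-x(\tau))\le f(b)-f(\tau)\le\eps hM/2+h^2M .
\]
By~\eqref{eq:lip}, $|b\cdot(x(\tau)-x(b))|\le R^4h\norm b^2\le16R^5hM$. Hence $b\cdot(c-x(b))\le(\eps/2+17R^5h)M\le\eps M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clear}}\label{app:clear}

We work in an $R$-market and keep $J,\kappa,\beta$ from~\eqref{eq:par}. We now use the symmetric distance $D(b,\tau)=\norm{\tau-b}$. Stage $j=0,\dots,J-1$ has radius $B=2^{-j}R^2/\kappa$ and slack $\sigma=(j+1)\kappa\le1/8$. It starts from a base $b$ that is $(\sigma-\kappa,\kappa B)$-stationary. For $j=0$ we take $b=0$, which qualifies because $f\ge0$ and $f(0)\le R^2$. By Lemma~\ref{lem:halve}, the task of a stage is to find $b'$ satisfying~\eqref{eq:local}.

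\subsection{Responding to a Discount}

Let $\mathcal K=\{d:0\le d\le b,\ \norm d\le B\}$ be the set of allowed discounts.

\begin{lemma}[Bounded Response]\label{lem:disc}
Given $d\in\mathcal K$, we can use $L(\ell/\eps)^{O(1)}$ revisions of accuracy $(\eps/\ell)^{O(1)}$ to find tolls $\bar\tau\ge0$ and a vector $\hat g$ with $|\hat g_e|\le3c_e$ for all $e$, such that
\[
f(\bar\tau)+\sigma\norm{\bar\tau-b}\le f(\tau^*)+\sigma\norm{\tau^*-b}+\hat g\cdot\big(d-(b-\tau^*)_+\big)+23\beta B
\]
for all $\tau^*\ge0$ with $\norm{\tau^*-b}\le B$.
\end{lemma}

\begin{proof}
\emph{Step 1: a smoothed objective.} For a surcharge $\delta\ge0$, let
\[
\varphi(\delta)=f(b-d+\delta)+\sigma\norm\delta-f(b)+B .
\]
The stationarity of $b$ gives $\varphi(\delta)\ge\kappa\norm\delta$. Since $S$ is nonincreasing, $\varphi(td)\le3B$ for $t\in[1,2]$. Also $\varphi(0)\le R^2+B\le2^{J+1}B$.

Let $I=2J$, $\chi=\kappa\beta/I$, and $y=1-\chi$, so that $y^I\ge1-\kappa\beta\ge1/2$. Let $\omega_0,\dots,\omega_I$ be probabilities proportional to $2^{-i}$. Define
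\[
\Phi(\delta)=\sum_{i=0}^I\omega_iy^{-i}\varphi(y^i\delta),\qquad\bar x(\delta)=\sum_{i=0}^I\omega_i\,x(b-d+y^i\delta).
\]
Then $\Phi$ is convex and $\nabla\Phi=c'-\bar x$, where $c'=(1+\sigma)c$. The bounds on $\varphi$ give
\[
\Phi(\delta)\ge\kappa\norm\delta,\qquad\Phi(2d)\le6B,\qquad\Phi(0)\le2^{J+2}B .
\]
So $\Phi$ has a minimizer $\delta^\circ$, with $\Phi(\delta^\circ)\le6B$ and $\norm{\delta^\circ}\le6B/\kappa$.

The purpose of smoothing is that shrinking a surcharge by the factor $y$ cannot increase $\Phi$ by much. We have $\omega_i=2\omega_{i+1}$, and $\varphi$ is convex and nonnegative. Hence
\begin{equation}\label{eq:shrink}
\Phi(y\delta)\le2\Phi(\delta)+\omega_Iy^{-I}\big(\varphi(y^I\delta)+\varphi(0)\big)\le3\Phi(\delta)+B .
\end{equation}

\emph{Step 2: an auxiliary market.} For a given $\delta\ge0$, consider the market with types $(\theta,i)$, measures $\mu\otimes\omega$ and $\nu\otimes\omega$, and capacities $c'$. Type $(\theta,i)$ has the menu of $\theta$, with values
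\[
y^{-i}\big(w_\theta(P)-(b-d)(P)\big)-y\,\delta(P).
\]
Under tolls $\Delta\ge0$, this type chooses what $\theta$ chooses under the nonnegative tolls $b-d+y^i(y\delta+\Delta)$. Its surplus differences are those of $\theta$ multiplied by $y^{-i}\ge1$. So this is a $2R$-market. Its flow is $\bar x(y\delta+\Delta)$, and its dual objective is $\Phi(y\delta+\Delta)$ plus a constant. One revision in it can be simulated by averaging $I+1$ real revisions of the same accuracy.

\emph{Step 3: shrink and add.} Let $\Gamma_k=(1-\chi/2)^k2^{J+2}B$, and let $K$ be the first index with $\Gamma_K\le\chi\beta B$. Set
\[
M_k=\frac{2(3\Gamma_k+19B)}{\kappa},\qquad\eps'=\frac{\kappa\chi^2\beta}{400}.
\]
For $k\le K$ we have $\Gamma_k\ge\chi\beta B/2$, and therefore $\eps'M_k\le\chi\Gamma_k/4$.

Starting from $\delta_0=0$, we construct $\delta_1,\dots,\delta_{K+1}$ with $\Phi(\delta_k)\le\Phi(\delta^\circ)+\Gamma_k$. Given $\delta_k$, inequality~\eqref{eq:shrink} gives $\Phi(y\delta_k)\le3\Gamma_k+19B$. Since $\Phi(y\delta_k+\Delta)\ge\kappa\norm\Delta$ and $c'\le2c$, the auxiliary market for $\delta_k$ satisfies~\eqref{eq:M} with $M_k$. Moreover, $M_k\in[1/R',R']$ for some $R'=(R/\eps)^{O(1)}$ with $R'\geq 2R$.

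Apply Proposition~\ref{prop} to this market with parameters $R'$, $M_k$, and $\eps'$. Let $\Delta$ be the output, and set $\delta_{k+1}=y\delta_k+\Delta$. The gradient $g=\nabla\Phi(\delta_{k+1})$ then satisfies
\begin{equation}\label{eq:bb}
g\ge-\eps'c',\qquad g\cdot\Delta\le\eps'M_k\le\chi\Gamma_k/4 .
\end{equation}
In particular, $-g\cdot\delta^\circ\le12\eps'B/\kappa\le\eps'M_k$. By convexity,
\[
\Phi(\delta_{k+1})\le\Phi(y\delta_k+\chi\delta^\circ)+g\cdot(\Delta-\chi\delta^\circ)\le\Phi(\delta^\circ)+y\Gamma_k+\chi\Gamma_k/2=\Phi(\delta^\circ)+\Gamma_{k+1},
\]
as required. Each of $K$, $I$, $1/\eps'$, and $\log R'$ is at most $(\ell/\eps)^{O(1)}$. This gives the stated number and accuracy of revisions.

Now take $k=K$, and write $\delta=\delta_{K+1}$ and $\bar x=\bar x(\delta)$. Convexity gives
\[
g\cdot(\chi\delta_K-\Delta)=g\cdot(\delta_K-\delta)\le\Phi(\delta_K)-\Phi(\delta)\le\Gamma_K .
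\]
With~\eqref{eq:bb}, this yields $g\cdot\delta=y\,g\cdot\delta_K+g\cdot\Delta\le2\Gamma_K/\chi$. Since also $\kappa\norm\delta\le\Phi(\delta)\le7B$, we obtain
\begin{equation}\label{eq:out}
\bar x\le(1+\sigma+\beta)c\le2c,\qquad(c'-\bar x)\cdot\delta\le2\beta B,\qquad\norm\delta\le7B/\kappa .
\end{equation}

\emph{Step 4: the output.} Let $\tau_i=b-d+y^i\delta$ and $\bar\tau=\sum_i\omega_i\tau_i$. Write $d^*=(b-\tau^*)_+$ and $\delta^*=(\tau^*-b)_+$. By convexity,
\begin{align*}
f(\bar\tau)-f(\tau^*)&\le\sum_i\omega_i(c-x(\tau_i))\cdot(\tau_i-\tau^*)\\
&=(\bar x-c)\cdot(d-d^*)+(\bar x-c)\cdot\delta^*+\sum_i\omega_iy^i(c-x(\tau_i))\cdot\delta .
\end{align*}
By~\eqref{eq:out}, the second term is at most $\sigma\norm{\delta^*}+\beta B$. The third is at most
\[
c\cdot\delta-(1-\kappa\beta)\,\bar x\cdot\delta\le-\sigma\norm\delta+2\beta B+14\beta B .
\]
We also have $\norm{\bar\tau-b}\le\norm d+\norm\delta$ and $\norm{\tau^*-b}=\norm{d^*}+\norm{\delta^*}$. Therefore
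\[
f(\bar\tau)+\sigma\norm{\bar\tau-b}-f(\tau^*)-\sigma\norm{\tau^*-b}\le\big(\bar x-(1-\sigma)c\big)\cdot(d-d^*)+17\beta B .
\]
Finally, $I+1$ revisions of accuracy $\beta$ give an estimate $\hat x$ with $0\le\hat x-\bar x\le3\beta c$. Set $\hat g=\hat x-(1-\sigma)c$. Since $\norm{d-d^*}\le2B$, replacing $\bar x$ by $\hat x$ costs at most $6\beta B$.
\end{proof}

\subsection{Choosing the Discounts}

We use the standard bound for follow-the-regularized-leader with the entropy regularizer~\cite{sss}. Consider any closed convex subset of the simplex on $m+1$ points, and any sequence of $n'$ linear losses with coefficients in $[-C,C]$. This deterministic algorithm, suitably tuned, has regret at most $2C\sqrt{n'\ln(m+1)}$.

In the coordinates $c_ed_e/B$, with one slack coordinate added, $\mathcal K$ is such a subset. We run the algorithm for $n'=\lceil J/\beta^2\rceil$ rounds. In each round it proposes a discount $d$, and Lemma~\ref{lem:disc} supplies tolls $\bar\tau$ and a loss vector $\hat g$. Here $C=3B$, so the average regret is at most $6\beta B$.

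Let $b'$ be the average of the tolls $\bar\tau$. For $\tau^*\geq0$ with $\norm{\tau^*-b}\le B$, the discount $(b-\tau^*)_+$ lies in $\mathcal K$. Averaging Lemma~\ref{lem:disc} and using convexity gives
\[
f(b')+\sigma\norm{b'-b}\le f(\tau^*)+\sigma\norm{\tau^*-b}+29\beta B .
\]
Since $29\beta\le\kappa/2$, this implies~\eqref{eq:local} and completes the stage.

\subsection{Clearing Every Edge}

By Lemma~\ref{lem:halve} and induction, the base $b$ after $J$ stages is $(\eps/2,R^22^{-J})$-stationary. Lemma~\ref{lem:test} gives $z_e(b)\le1+3\eps/4$ for every edge, and $z_e(b)\ge1-3\eps/4$ for every edge with $c_eb_e\ge h$. Set the tolls of all other edges to zero. By~\eqref{eq:lip}, this changes each $z_e$ by at most $R^4mh\le\eps/4$. The resulting tolls are $\eps$-market-clearing.

We called Lemma~\ref{lem:disc} exactly $Jn'=(\ell/\eps)^{O(1)}$ times, so the total number of revisions is $L(\ell/\eps)^{O(1)}$. The bound on the number of periods follows from Section~\ref{sec:perf}. This proves Theorem~\ref{thm:clear}. \qed

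\end{document}
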